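# Principal Component Analysis for Spatially Dependent Functional Data under Unknown Selection on the Recorded Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spatially dependent curves whose measurements enter the data with an unknown probability that depends on the measured values, as when a house price is seen only if the house sells. The selection function is common to all sites and may depend on the whole record of a site. Unrecorded sites need not be located or counted. For independent curves, such selection can make any two Gaussian models indistinguishable. We show that spatial dependence restores identification. No parametric model is needed for this when the selection function is bounded above and away from zero, the spatial effect has full support, and the noise has a nonvanishing characteristic function. For mixing Gaussian fields with a nondegenerate spatial effect, whose mean and covariances have $p\ge4$ derivatives, we also allow hard truncation. Under regularity conditions on the sites, a pairwise criterion then estimates the mean, and each principal component with a separated eigenvalue, with squared error $O_p\{n^{-1}+(nLM)^{-2p/(2p+1)}\}$. Here $n$ is the area of the domain, $L$ the density of sites and $M$ the temporal sampling rate. This rate is minimax even when there is no selection.

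## 1 Introduction

### 1.1 Literature review

For independent curves, the accuracy of functional principal component analysis (FPCA) is well understood from sparse to dense sampling (Hall et al., 2006; Li and Hsing, 2010; Yan and Yao, 2026). Zhang and Li (2022) extended the theory to geostatistical data. They separated a spatially correlated effect from a site-specific functional nugget and estimated the components from pairs of neighboring curves. Dette and Hu (2026) and Hu and Dette (2026) obtained further rates for the mean and covariance. This line of work takes the sampling to be independent of the curves.

Methods that drop this independence usually model the sampling mechanism. Diggle et al. (2010) and Xu et al. (2024) use log-Gaussian Cox processes. Sang et al. (2025) model the visit intensity given the observed history. Aue et al. (2026) treat Gauss–Markov curves whose dropout is missing at random.

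Our closest antecedents are in the missing data literature. Tang et al. (2003) and d'Haultfœuille (2010) remove an unknown outcome-dependent response probability by means of an auxiliary variable that does not affect the response given the outcome. Li et al. (2023) let the self-censored coordinates of a random vector play this role for one another, under a completeness condition. We borrow this idea and use a neighboring site as the auxiliary variable. In our setting there is one realization of the field, the neighbor is itself selected, and the unknowns are functions. To our knowledge, optimal FPCA rates have not been obtained under selection of this kind.

### 1.2 Motivating example

The London data of Zhang and Li (2022) contain a price only when a sale occurs, and a house only if it sold at least five times. Owners accept some offers and refuse others, and the resulting bias is a long-standing concern for house price indices (Gatzlaff and Haurin, 1997). Refused offers are not recorded, and the public data contain few covariates. The question is whether the mean and principal components of the whole housing stock can still be estimated.

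### 1.3 Our contributions

The law of one record carries an unknown selection factor, and the law of two neighboring records carries it twice. Comparing neighboring records with unrelated ones cancels it. We show that what remains determines the dependence between sites and also the mean and covariance at a single site.

Theorem 4.2 proves this without a parametric model, under the support and noise conditions stated in the abstract. For smooth, mixing and nondegenerate Gaussian models, Theorems 4.3 and 4.4 give covariance and eigenfunction rates of the form that Zhang and Li (2022) obtained without selection. They cover sparse and dense curves and any amount of infill on a growing domain. Theorem 4.5 gives matching lower bounds for the mean and the components.

Section 2 describes the model, Section 3 the estimator and Section 4 the results. Section 5 discusses limitations. Proofs of the theorems are in the Supplementary Material that follows the references.

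## 2 Model and assumptions

### 2.1 Random field model

We use the model of Zhang and Li (2022). The curves at distinct nonrandom sites $s_1,\dots,s_N\in\mathbb R^2$ are
$$V_i(t)=X(s_i,t)+U_i(t),\qquad t\in[0,1].$$
A measurement at time $t$ returns $V_i(t)$ plus a fresh error with mean zero, variance $\sigma^2$ and density $f_\epsilon$. The nuggets $U_i$ are i.i.d., centered, and have covariance $\Lambda$. The field, nuggets and errors are independent.

The law of $\{X(s,\cdot),X(s',\cdot)\}$ depends only on $u=\|s-s'\|$. Its mean is $\mu(t)$ and its cross-covariance is $R(u,t,t')$. We assume that $\mu$, $R$ and $\Lambda$ are continuous, and put $\Gamma=R(0,\cdot,\cdot)+\Lambda$ and $v(t)=\Gamma(t,t)+\sigma^2$.

Fix $\Delta>0$ and a bounded weight $\mathcal W\ge0$ with $\int_0^\Delta\mathcal W>0$. Let $\psi_j$ be a unit eigenfunction for the $j$th largest eigenvalue $\omega_j$ of
$$\Omega(t,t')=\int_0^\Delta R(u,t,t')\,\mathcal W(u)\,u\,du. \tag{1}$$
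Under the coregionalization structure $R=\sum_j\mathcal C_j(u)\psi_j(t)\psi_j(t')$, these are the principal components of $X$.

### 2.2 Sampling and selection

Fix $m\ge1$. A *tuple* $z=(T,y)$ consists of times $T=(t_1,\dots,t_m)$ and values $y\in\mathbb R^m$. The record at site $i$ is summarized by a random finite measure $N_i$ on tuples, which is zero if the site is absent from the data. Given the field and the nuggets, the $N_i$ are independent, the law of $N_i$ depends only on $V_i$, and
$$E\{N_i(dz)\mid V_i\}=g(z)\prod_{a=1}^m f_\epsilon\{y_a-V_i(t_a)\}\,dz. \tag{2}$$
The *selection function* $g\ge0$ is measurable and unknown.

**Example A (selection of whole records).** Each site is measured $m$ times. Each time has a bounded conditional density that may depend on earlier times and values. The record $z$ is kept with probability $\pi(z)$, and $N_i$ is then the uniform distribution on its $m!$ orderings. Here $g$ is the symmetrized product of $\pi$ and the time densities. We set $M=1$.

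**Example B (selection of single values).** Offers arrive as a Poisson process of intensity $M\lambda(t)$, with $M\ge1$ and $\lambda$ bounded. Each offer $(t,y)$ is recorded independently with probability $\pi(t,y)$. Let $N_i$ put mass $M^{-m}$ on each ordered $m$-tuple of distinct recorded offers. Then $g(z)=\prod_a\lambda(t_a)\pi(t_a,y_a)$. Sites with fewer than $m$ sales contribute nothing, so $m=5$ accommodates the inclusion rule of the London data.

Let $\varphi(z)$ be the density of unselected measurements $y$ at times $T$. Let $\varphi_u(z,z')$ be the corresponding joint density for two sites at distance $u$. For such sites, (2) gives
$$EN_i(dz)=g(z)\varphi(z)\,dz=:\nu(dz),\qquad E\{N_i(dz)N_{i'}(dz')\}=g(z)g(z')\varphi_u(z,z')\,dz\,dz'. \tag{3}$$
After normalization, these are the laws of a recorded tuple and of a recorded pair at distance $u$.

## 3 Estimation method

Suppose that the model is Gaussian, and let $\eta=(\mu,v,\Gamma,R)$, with $\Gamma$ omitted if $m=1$. Let $A_T$ be the matrix with diagonal entries $v(t_a)$ and off-diagonal entries $\Gamma(t_a,t_b)$. Write $\mu_T=\{\mu(t_a)\}_a$ and $B=R(u,T,T')=\{R(u,t_a,t'_b)\}_{a,b}$. Then $\varphi$ is the $N(\mu_T,A_T)$ density, and $\varphi_u$ is normal with covariance
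$$\Sigma=\begin{pmatrix}A_T&B\\B^{\top}&A_{T'}\end{pmatrix}.$$
Define $q_\eta(u,z,z')=\log[\varphi_u(z,z')/\{\varphi(z)\varphi(z')\}]$. By (3), recorded pairs have mean measure $e^{q_\eta}\,\nu\otimes\nu$. The function $q_\eta$ does not involve $g$, and $\nu$ can be estimated by pooling the records.

Choose $y_0>0$ and discard tuples outside $\mathcal Z=[0,1]^m\times[-y_0,y_0]^m$. This only changes $g$. Put $u_{ii'}=\|s_i-s_{i'}\|$, $\mathcal P=\{(i,i'):0<u_{ii'}\le\Delta\}$ and $\hat\nu=N^{-1}\sum_iN_i$. Our criterion is
$$\ell_n(\eta)=\frac1{nL^2}\sum_{(i,i')\in\mathcal P}\iint\Big\{q_\eta(u_{ii'},z,z')-\log\iint e^{q_\eta(u_{ii'},\cdot,\cdot)}d\hat\nu\,d\hat\nu\Big\}N_i(dz)N_{i'}(dz'). \tag{4}$$
The factors $nL^2$, $N$ and $M^m$ do not affect its maximizers, so only recorded data are needed. The criterion is a two-sided version of the pseudo-likelihood of Tang et al. (2003). Hyvärinen and Morioka (2017) contrast neighboring and unrelated pairs for a different purpose.

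Divide $[0,\Delta]$ and $[0,1]$ into $K$ equal intervals. Let $H_K$ consist of the $\eta$ whose components are piecewise polynomials on these grids, of degree less than $p$ in each variable, with $\Gamma$ and $R$ symmetric in the two times. Let $\Theta$ be the convex set of measurable $\eta$ with these symmetries, with $\|\eta\|_\infty\le C_1$, and with $\Sigma\succeq I/C_1$ everywhere. Let $\Theta_K$ consist of the $\eta\in\Theta\cap H_K$ whose components $f$ satisfy
$$|f(x)-f(x')|\le C_1|x-x'|+K^{-1/2}. \tag{5}$$

The estimator $\hat\eta$ maximizes $\ell_n$ over $\Theta_K$. Substituting $\hat R$ in (1) gives $\hat\Omega$ and its eigenfunctions $\hat\psi_j$. For $m\ge2$, put $\hat\Lambda=\hat\Gamma-\hat R(0,\cdot,\cdot)$ and $\hat\sigma^2=\int\{\hat v(t)-\hat\Gamma(t,t)\}dt$.

## 4 Theoretical properties

### 4.1 Identification

**Proposition 4.1.** *Take any two Gaussian models with independent curves, that is, with $X(s,t)=\mu(t)$, and with positive error variances. For every $m$ there are two selection rules as in Example A, bounded away from zero on $\mathcal Z$, under which the two models give the data the same law.*

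*Proof.* Use independent uniform times and, in each model, $\pi=c1_{\mathcal Z}/\varphi$ with the same small $c$. In both models the sites are kept independently with probability $c|\mathcal Z|$, and kept records are uniform on $\mathcal Z$. ∎

**Theorem 4.2.** *Consider the models of Section 2, not necessarily Gaussian, in which $g$ is bounded above and away from zero on $[0,1]^m\times\mathbb R^m$ and, for almost every $T$,*

1. *the vector $X(s,T)=\{X(s,t_a)\}_a$ has support $\mathbb R^m$;*
2. *the characteristic function of the noise vector $\{U(t_a)+\epsilon_a\}_a$ has no zeros.*

*In this class, the laws of a recorded tuple and of recorded pairs at distances $u\in(0,\Delta]$ determine $g$ up to a constant factor. They therefore determine $\mu$, $v$, $R$ on $[0,\Delta]\times[0,1]^2$, and $\Omega$. If $m\ge2$, they also determine $\Lambda$ and $\sigma^2$.*

### 4.2 Convergence rates

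Let $n\to\infty$, and let $L,M\ge1$ depend on $n$ in any way. Fix $C_0\ge1$ and $C_1\ge4C_0$.

**Assumption 1.** The sites lie in a square of area $C_0n$, every unit square contains at most $C_0L$ of them, and $N\ge nL/C_0$. Put $F_n=(nL^2)^{-1}\sum_{\mathcal P}\delta_{u_{ii'}}$. For each of the $K$ intervals $J\subset[0,\Delta]$ and each polynomial $b$ of degree less than $p$,
$$C_0^{-1}\int_Jb^2\,u\,du\le\int_Jb^2\,dF_n\le C_0\int_Jb^2\,u\,du .$$

**Assumption 2.** The field, nuggets and errors are Gaussian, and $C_0^{-1}\le\sigma^2\le C_0$. For an integer $p\ge4$, the partial derivatives of orders $0,\dots,p$ of $\mu$, of $\Gamma$, and of $R$ on $[0,\Delta]\times[0,1]^2$ are bounded by $C_0$.

**Assumption 3.** For some $\beta>4$, the $\alpha$-mixing coefficient between the curves $X(s,\cdot)$ on two sets of at most three sites, at distance $x$ from each other, is at most $C_0(1+x)^{-\beta}$.

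**Assumption 4.** For every $t$ there is a $T$ with $t_1=t$ and $R(0,T,T)\succeq I/C_0$.

**Assumption 5.** We have $g\le C_0$. For almost every $T$, the set $\{y:(T,y)\in\mathcal Z,\ g(T,y)\ge1/C_0\}$ has Lebesgue measure at least $1/C_0$. Moreover $EN_i(\mathcal Z)^6\le C_0$, and for bounded $h$ on $\mathcal Z$,
$$\operatorname{var}\Big(\int h\,dN_i\,\Big|\,V_i\Big)\le\frac{C_0}{M}\int_{\mathcal Z}h^2\,dz. \tag{6}$$

Assumption 1 asks that pair distances be spread as they typically are in the plane. It holds with probability tending to one when each of the $n$ unit cells of a square grid receives $L\ge2$ independent uniform sites and $K^3=o(n)$, by Chebyshev's inequality on each $J$. For a fixed model, Assumption 4 says that the spatial effect has positive variance at every time and at least $m$ principal components.

Assumption 5 imposes no smoothness on $g$ and permits truncation to an unknown set. Its moment conditions hold in Example A because $N_i$ has mass at most one. In Example B they follow from Poisson moments and the variance formula for Poisson $U$-statistics (Reitzner and Schulte, 2013).

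The stochastic bounds below are uniform over all models, selection rules and sites that satisfy the assumptions with the same constants.

**Theorem 4.3.** *Let Assumptions 1–5 hold, with $K\to\infty$ and $K^7=o(n)$. Then $\hat\eta$ is consistent in supremum norm. For $m\ge2$, so are $\hat\Lambda$ and $\hat\sigma^2$. Moreover,*
$$\int_0^\Delta\|(\hat R-R)(u,\cdot,\cdot)\|_{L^2}^2\,u\,du=O_p(\rho_n^2),\qquad \rho_n^2=\frac Kn+\frac{K^2}{nLM}+\frac{K^3}{nL^2M^2}+K^{-2p}.$$

**Remark.** This is the expression in Theorem 4.1 of Zhang and Li (2022) with equal numbers of knots in space and time. Our norm weights the lag by $u$, as planar pair counts do.

**Theorem 4.4.** *Let Assumptions 1–5 hold with $K\asymp\min\{(nLM)^{1/(2p+1)},n^{1/(2p)}\}$, and put*
$$r_n^2=n^{-1}+(nLM)^{-2p/(2p+1)}.$$
*Then $\|\hat\mu-\mu\|_{L^2}=O_p(r_n)$. If $\omega_j>0$ is simple and at distance at least $1/C_0$ from the rest of the spectrum of $\Omega$, then $\min_\pm\|\hat\psi_j\pm\psi_j\|_{L^2}=O_p(r_n)$.*

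**Theorem 4.5.** *Fix $j$, take $C_0$ large enough, and let the sites satisfy Assumption 1. Consider Example A with independent uniform times, or Example B with $\lambda\equiv1$, and suppose it is known that $\pi\equiv1$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde\mu}\sup\Pr(\|\tilde\mu-\mu\|_{L^2}\ge cr_n)\ge c,\qquad \inf_{\tilde\psi}\sup\Pr(\min_\pm\|\tilde\psi\pm\psi_j\|_{L^2}\ge cr_n)\ge c .$$
*The infima are over all estimators. The suprema are over models satisfying Assumptions 2–4 and the eigenvalue condition of Theorem 4.4.*

**Remark (Cost of selection).** Under these assumptions, unknown selection affects only the constants in the optimal error. The transition to the root-$n$ rate occurs at $LM\asymp n^{1/(2p)}$, with or without selection. Taking $m=1$ shows that one measurement per site is enough for the sparse rate.

## 5 Discussion

Spatial correlation is usually counted as a loss of information. Under selection on the record, it can be what makes the problem solvable, since Proposition 4.1 applies however many independent curves are available.

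The results have limits. The rates require Gaussianity, whereas Theorem 4.2 gives only identification. We do not claim optimality for $\hat R$ or $\hat\Lambda$. The choice of $K$ is not adaptive, the criterion need not be globally concave, and we report no numerical study.

Condition (2) also excludes selection driven directly by latent values, as in Diggle et al. (2010). Some restriction of this kind is needed. With Gaussian errors, $e^{by}f_\epsilon(y-x)$ is proportional to $e^{bx}f_\epsilon(y-x-b\sigma^2)$. An exponential preference for large measurements therefore looks like a preference for large latent values combined with a shifted mean.

# Supplementary Material

## S.1 Notation

Assumptions 1–5 hold throughout Sections S.1 and S.2, with $K\to\infty$ and $K^7=o(n)$. Constants $c$ and $C$, and those implied by $\lesssim$, depend only on the fixed constants of the paper. The true parameter is $\eta_0$, and all measures on tuples are restricted to $\mathcal Z$.

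For $b=(\mu,v,\Gamma,R)$, let $b(u)=\{\mu,v,\Gamma,R(u,\cdot,\cdot)\}$. Let $\|b(u)\|^2$ be the sum of the squared $L^2$ norms of these components, and put $\|b\|^2=\int_0^\Delta\|b(u)\|^2u\,du$. Gradients and Hessians are taken in $H_K$ with this Hilbert norm.

For $u$ in a grid interval $J$, put $a(u)=a_J=\int_Jx\,dx\gtrsim K^{-2}$. Equivalence of norms for polynomials and Assumption 1 give, for $b\in H_K$ and $u\in J$,
$$\|b(u)\|^2\lesssim\frac{\|1_Jb\|^2}{a_J},\quad \|b(u)\|_\infty\lesssim K\|b(u)\|,\quad \int_J\|b(u)\|^2dF_n\asymp\|1_Jb\|^2,\quad \int\frac{dF_n}{a(u)}\lesssim K. \tag{S.1}$$
In particular $\|b\|_\infty\lesssim K^2\|b\|$. Taylor expansion on each cell gives $\eta^*\in H_K$ with $\|\eta^*-\eta_0\|_\infty\lesssim K^{-p}$. For large $K$, the set $\Theta_K$ contains every element of $H_K$ within supremum distance $K^{-1/2}/2$ of $\eta_0$.

Let $P_n=(nL^2)^{-1}\sum_{\mathcal P}\delta_{u_{ii'}}\otimes N_i\otimes N_{i'}$, so that $P=EP_n=e^{q_{\eta_0}}F_n\otimes\nu\otimes\nu$. For a given $\eta$, let $E_u$ and $\hat E_u$ denote expectation under the probability measures proportional to $e^{q_\eta(u,\cdot,\cdot)}\nu\otimes\nu$ and $e^{q_\eta(u,\cdot,\cdot)}\hat\nu\otimes\hat\nu$. Let $\ell$ be the criterion (4) with $P,\nu$ in place of $P_n,\hat\nu$.

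The function $q_\eta$ depends on $\eta$ through the finitely many *entries* of $\mu_T$, $\mu_{T'}$ and $\Sigma$. On $\Theta$, it and its first three derivatives in these entries are bounded. We write $\dot q_b$ and $\ddot q_{bb'}$ for directional derivatives.

## S.2 Technical lemmas

The first lemma shows that $q_\eta$ determines $\eta$ stably. Let $\operatorname{var}_u$ be the variance under $E_u$ at $\eta_0$, and put $d_u=\operatorname{var}_u(q_\eta-q_{\eta_0})$.

**Lemma 1.** *There is $u_0>0$ such that, for all $\eta\in\Theta$, $u\le u_0$ and $u'\le\Delta$,*
$$\|(\eta-\eta_0)(u')\|^2\lesssim d_u+d_{u'}.$$

*Proof.* Write $\delta$ for the difference between values at $\eta$ and at $\eta_0$. Put $D=\operatorname{diag}(A_T,A_{T'})$ and $Q=\Sigma^{-1}-D^{-1}$. With $w=(y,y')$ and $\bar\mu=(\mu_T,\mu_{T'})$,
$$q_\eta=-\tfrac12w^\top Qw+w^\top Q\bar\mu+\text{a term free of }w .$$
Let $\varepsilon=|\delta Q|+|\delta(Q\bar\mu)|$.

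The quadratic polynomials with unit coefficient norm form a compact family, and each has a null zero set. So their $L^2$ norms are uniformly bounded below on all subsets of $[-y_0,y_0]^{2m}$ of measure at least $C_0^{-2}$. Assumption 5 then gives, at every lag,
$$\iint\varepsilon^2\,dT\,dT'\lesssim d_u. \tag{S.2}$$

Block inversion gives
$$A_TQ_{12}=-B(Q_{22}+A_{T'}^{-1}),\quad Q_{22}=Q_{21}(Q_{11}+A_T^{-1})^{-1}Q_{12},\quad Q=-\Sigma^{-1}(\Sigma-D)D^{-1}.$$
The matrices $Q_{11}+A_T^{-1}$ and $Q_{22}+A_{T'}^{-1}$ are the diagonal blocks of $\Sigma^{-1}$. Hence $Q_{12}$ and $B$ have the same rank.

If $B^{-1}$ is bounded, so are the inverses of $Q_{12}$, $Q_{22}$ and $Q$. In that case $A_T^{-1}=Q_{12}Q_{22}^{-1}Q_{21}-Q_{11}$ and $\bar\mu=Q^{-1}(Q\bar\mu)$. These formulas are locally Lipschitz in $(Q,Q\bar\mu)$, and all parameters are bounded on $\Theta$. Thus
$$|\delta A_T|+|\delta\mu_T|\lesssim\varepsilon\quad\text{wherever the true }B^{-1}\text{ is bounded.} \tag{S.3}$$
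With no condition on $B$, the relation $\Sigma=(Q+D^{-1})^{-1}$ and the first block identity give
$$|\delta B|\lesssim\varepsilon+|\delta A_T|+|\delta A_{T'}|,\qquad |(\delta A_T)Q_{12}|\lesssim\varepsilon+|\delta B|+|\delta A_{T'}|, \tag{S.4}$$
where $Q_{12}$ is the true matrix.

*The functions $\mu$, $v$ and $R$.* Call $T$ regular if $R(0,T,T)$ is nonsingular. By continuity, a regular $T$ has a box neighborhood $\mathcal B$ such that $B^{-1}$ is bounded on $\mathcal B\times\mathcal B$ at all small lags $u$. By (S.2) and (S.3),
$$\int_{\mathcal B}(|\delta A_T|^2+|\delta\mu_T|^2)\,dT\lesssim d_u. \tag{S.5}$$
By Assumption 4, the first sides of finitely many such boxes cover $[0,1]$. So $\|\delta\mu\|^2_{L^2}+\|\delta v\|^2_{L^2}\lesssim d_u$. Integrating the first bound of (S.4) at lag $u'$ over all pairs of these boxes gives $\|\delta R(u',\cdot,\cdot)\|_{L^2}^2\lesssim d_u+d_{u'}$.

*The function $\Gamma$, for $m\ge2$.* Let $x_t$ be vectors with Gram kernel $R(0,\cdot,\cdot)$. They are nonzero and span at least $m$ dimensions. If $x_{t_1}$ and $x_{t_2}$ are linearly independent, then $(t_1,t_2)$ extends to a regular $T$. In this case (S.5) bounds the integral of $(\delta\Gamma)^2$ near $(t_1,t_2)$.

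Otherwise choose a regular $T'=(t_1,t^*,t_3,\dots,t_m)$ and put $T=(t_1,t_2,t_3,\dots,t_m)$. Every pair in $T$ other than $(t_1,t_2)$ is of the independent kind. So all entries of $\delta A_T$ other than $\delta\Gamma(t_1,t_2)$ are already controlled on a box around $T$.

At lag zero, $B$ has rank $m-1$, so the first two rows of $Q_{12}$ are not both zero. Their norm stays bounded below on small boxes and at small lags. The second bound of (S.4) therefore bounds $|\delta\Gamma(t_1,t_2)|$ by controlled quantities. Integrating over the boxes and taking a finite cover of $[0,1]^2$ gives $\|\delta\Gamma\|^2_{L^2}\lesssim d_u$.

Only finitely many boxes were used, and this fixes $u_0$. The same boxes and constants work in a supremum-norm neighborhood of $\eta_0$. The admissible $\eta_0$ have compact closure by the Arzelà–Ascoli theorem, and all properties used above pass to limits. So the constants are uniform. ∎

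Next let $G(u,z,z')$ be bounded, nonrandom and Euclidean-valued. With suprema over functions $|h(z,z')|\le1$, define
$$G_0(u)=\sup_h\Big|\iint Gh\,dz\,dz'\Big|^2,\qquad G_1(u)=\sup_h\int\Big|\int Gh\,dz'\Big|^2dz+\sup_h\int\Big|\int Gh\,dz\Big|^2dz',$$
$G_2(u)=\iint|G|^2dz\,dz'$ and $G_\infty(u)=\sup_{z,z'}|G|^2$. Put
$$\tau(G)^2=\frac1n\int\Big\{G_0+\frac{G_1}{LM}+\frac{G_2}{L^2M^2}+\frac{G_\infty}n\Big\}dF_n .$$
Multiplying $G$ by a bounded function, or subtracting $E_uG$ from it, increases $\tau$ by at most a constant factor. Also $\tau(G)^2\lesssim n^{-1}\int G_\infty\,dF_n$.

**Lemma 2.** *For nonrandom $\eta\in\Theta$, each of*
$$|(P_n-P)G|,\qquad P_n\big|(\hat\nu\otimes\hat\nu-\nu\otimes\nu)G(u,\cdot,\cdot)\big|,\qquad P_n|\hat E_uG-E_uG|$$
*is $O_p\{\tau(G)\}$, uniformly in the dimension of $G$.*

*Proof.* For jointly Gaussian families, the maximal correlation is at most a universal multiple of the $\alpha$-mixing coefficient (Kolmogorov and Rozanov, 1960). Different sites are independent given $X$. Hence functions of the $(V_i,N_i)$ on two sets of at most three sites, at distance $x$, have correlation $O\{(1+x)^{-\beta}\}$.

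Write $N_i=\kappa_i+e_i$, where $\kappa_i=E(N_i\mid V_i)$ has a bounded density. Given the curves, the $e_i$ are independent and centered. Expand $N_i\otimes N_{i'}$ in the sum defining $nL^2P_nG$.

- For the terms $\kappa_i\otimes\kappa_{i'}$, the correlation bounds between one pair and all others sum to $O(L^2)$. Their total variance is $\lesssim L^2\sum_{\mathcal P}G_0(u_{ii'})$.
- Group the terms linear in $e$ by the index of $e$. The groups are orthogonal and each has $O(L)$ members. By (6), their second moment is $\lesssim LM^{-1}\sum_{\mathcal P}G_1(u_{ii'})$.
- The terms $e_i\otimes e_{i'}$ are orthogonal for distinct unordered pairs. Applying (6) twice bounds their second moment by $CM^{-2}\sum_{\mathcal P}G_2(u_{ii'})$.

Dividing by $(nL^2)^2$ proves the first bound.

Now fix $u$, and write $\hat\nu-\nu=N^{-1}\sum_iD_i$ with $D_i=N_i-\nu$. By the same argument, the terms of $(\hat\nu\otimes\hat\nu-\nu\otimes\nu)G$ that are linear in $\hat\nu-\nu$ have second moment $\lesssim n^{-1}\{G_0+G_1/(LM)\}$. The quadratic term has second moment
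$$N^{-4}\sum_{i,i',k,k'}E\big\langle(D_i\otimes D_{i'})G,\,(D_k\otimes D_{k'})G\big\rangle. \tag{S.6}$$

For a quadruple, let $x$ be the largest distance from one of its four sites to the set formed by the other three. Each summand is $O(G_\infty)$. Suppose that $x>0$ is attained at $i$, say. Then the summand equals
$$\int\operatorname{cov}\big\{\kappa_i(z),\ \langle D_{i'}G(u,z,\cdot),(D_k\otimes D_{k'})G\rangle\big\}\,dz ,$$
which is $O\{G_\infty(1+x)^{-\beta}\}$ by the sixth moment bound.

If $x\le H$, the quadruple contains two distinct index pairs at distance at most $H$. There are $O\{N^2L^2(1+H)^4\}$ such quadruples. Since $\beta>4$, summing over dyadic $H$ bounds (S.6) by $CG_\infty L^2/N^2\lesssim G_\infty/n^2$.

Because $E\{N_i(\mathcal Z)N_{i'}(\mathcal Z)\}^2\lesssim1$ and $F_n$ has bounded mass, the Cauchy–Schwarz inequality now gives the second bound. Finally,
$$\hat E_uG-E_uG=\frac{(\hat\nu\otimes\hat\nu-\nu\otimes\nu)\{(G-E_uG)e^{q_\eta}\}}{(\hat\nu\otimes\hat\nu)e^{q_\eta}} .$$
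For all $u$ the denominator is at least $c\hat\nu(\mathcal Z)^2$. Also $\hat\nu(\mathcal Z)=\nu(\mathcal Z)+O_p(n^{-1/2})$ and $\nu(\mathcal Z)\ge c$. This proves the third bound. ∎

Put $Z(u)=(\nu\otimes\nu)e^{q_{\eta_0}}\asymp1$. Direct differentiation shows that $\nabla\ell(\eta_0)=0$ and that $\mathcal I=-\nabla^2\ell(\eta_0)$ satisfies $\mathcal I[b,b]=\int Z(u)\operatorname{var}_u(\dot q_b)\,dF_n$.

**Lemma 3.** *For large $n$:*

(a) *$\ell(\eta_0)-\ell(\eta)\gtrsim\int\|(\eta-\eta_0)(u)\|^2dF_n$ on $\Theta$, and $\mathcal I[b,b]\asymp\|b\|^2$ on $H_K$.*

(b) *If $\gamma\in H_K$ and $b=\mathcal I^{-1}\gamma$, then $\sup_u\|b(u)\|\lesssim\sup_u\|\gamma(u)\|$.*

*Proof.* (a) A bounded random variable $W$ satisfies $\log Ee^W-EW\ge c\operatorname{var}W$. So $\ell(\eta_0)-\ell(\eta)\gtrsim\int d_u\,dF_n$. Integrate Lemma 1 in $u$ and $u'$ against $F_n$, using $F_n[0,u_0]\ge c$. This gives
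$$\int\|(\eta-\eta_0)(u)\|^2dF_n\lesssim\int d_u\,dF_n,$$
and the first claim follows. Take $\eta=\eta_0+xb$ in this inequality, let $x\to0$ and use (S.1) to obtain $\mathcal I[b,b]\gtrsim\|b\|^2$. The reverse bound follows from $\operatorname{var}_u(\dot q_b)\lesssim\|b(u)\|^2$.

(b) Let $\sup_u\|\gamma(u)\|=1$, so that $\|b\|\lesssim1$ by (a). Write $b=b_0+\sum_Jb_J$, where $b_0$ holds the components free of $u$ and $b_J$ holds the $R$-component on $J$. Since $\mathcal I[b_J,b_{J'}]=0$ for $J\ne J'$,
$$\|b_J\|^2\lesssim\mathcal I[b_J,b_J]=\langle\gamma,b_J\rangle-\mathcal I[b_0,b_J]\lesssim a_J^{1/2}\|b_J\| .$$
The first bound in (S.1) completes the proof. ∎

**Lemma 4.**

(a) *$\|\nabla\ell_n(\eta^*)\|=O_p(\rho_n)$.*

(b) *Let $\{b_k\}\subset H_K$ be a nonrandom family of $O(K)$ elements with $\sup_u\|\sum_kx_kb_k(u)\|\lesssim|x|$ for all $x$. Then*
$$\sum_k\{\nabla\ell_n(\eta^*)[b_k]\}^2=O_p\{n^{-1}+K/(nLM)+K^{-2p}\}.$$

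(c) *Uniformly in $\eta\in\Theta$,*
$$\|\nabla^2\ell_n(\eta)+\mathcal I\|_{\rm op}\le O_p\{(K^7/n)^{1/2}\}+O_p(1)\|\eta-\eta_0\|_\infty .$$

*Proof.* At $\eta^*$,
$$\nabla\ell_n[b]=\nabla\ell[b]+(P_n-P)(\dot q_b-E_u\dot q_b)-P_n(\hat E_u\dot q_b-E_u\dot q_b).$$
Since $\nabla\ell(\eta_0)=0$ and $q_\eta$ has bounded derivatives, $|\nabla\ell(\eta^*)[b]|\lesssim K^{-p}\|b\|$. For the other two terms, apply Lemma 2 to $G=(\dot q_{b_k})_k$. The norm of any linear functional of $G$ is computed by duality, as a supremum over $b=\sum_kx_kb_k$ with $|x|=1$.

For (a), let $\{b_k\}$ be an orthonormal basis of $H_K$. By (S.1), $G_0\lesssim1/a(u)$ and $G_2\lesssim G_\infty\lesssim K^2/a(u)$. In $G_1$, each $R$-entry is integrated over one of its two times, so it is $O(K^{1/2}\|b(u)\|)$. The other entries are $O(K\|b\|)$. Thus $G_1\lesssim K/a(u)+K^2$. Integrating against $F_n$ gives $\tau(G)\lesssim\rho_n$.

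For (b), we have $G_0\lesssim1$, $G_1\lesssim G_2\lesssim K$ and $G_\infty\lesssim K^2$. These give the stated bound.

For (c), use an orthonormal basis again, and let $\dot q$ and $\ddot q$ be the vector and matrix of derivatives. Then
$$\nabla^2\ell_n=P_n\big\{\ddot q-\hat E_u(\ddot q+\dot q\dot q^\top)+(\hat E_u\dot q)(\hat E_u\dot q)^\top\big\}.$$
Both $|\dot q|^2$ and the Frobenius norm of $\ddot q$ are $O\{\zeta(u)\}$, where $\zeta(u)=K^2/a(u)$ and $\int\zeta^2dF_n\lesssim K^7$. At $\eta_0$, use Lemma 2 to replace $\hat E_u$ by $E_u$ and then $P_n$ by $P$. For the first replacement in the last term, take $G=\zeta^{1/2}\dot q$. The total error is $O_p\{(K^7/n)^{1/2}\}$.

Let $|b|^2(u,z,z')$ be the sum of the squared entries of $b$. On the event $\hat\nu(\mathcal Z)\ge c$, one more differentiation gives, throughout $\Theta$ and for bounded $h$,
$$|\nabla^3\ell_n[b,b,h]|\lesssim\|h\|_\infty\,P_n\{|b|^2+(\hat\nu\otimes\hat\nu)|b|^2\}.$$
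The last factor is a quadratic form in $b$. By the preceding matrix argument, it is within $o_p(1)$ in operator norm of its population version, which is $O(\|b\|^2)$. Integrating along the segment from $\eta_0$ to $\eta$ proves (c). ∎

## S.3 Proofs of the main theorems

### S.3.1 Proof of Theorem 4.2

Suppose that a second model, marked by tildes, gives the same laws. Rescale $\tilde g$ so that $g\varphi=\tilde g\tilde\varphi$, and put $\varrho=g/\tilde g$, which is bounded and positive. By (3) there are constants $c_u$ such that, almost everywhere,
$$\varrho\varphi=\tilde\varphi,\qquad \varrho(z)\varrho(z')\varphi_u(z,z')=c_u\tilde\varphi_u(z,z').$$
Let $f_T$ be the density of the noise vector in the first model. Define the bounded continuous function $h_T(x)=\int\varrho(T,y)f_T(y-x)\,dy$. The first identity gives $Eh_T\{X(s,T)\}=1$ for almost every $T$.

Integrate the second identity over $y'$ and divide by $\varrho(z)$. For $\|s-s'\|=u$ and almost every $(T,T',y)$,
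$$E\big(f_T\{y-X(s,T)\}\,[h_{T'}\{X(s',T')\}-c_u]\big)=0 .$$
Take Fourier transforms in $y$ and use condition 2. This gives $E[h_{T'}\{X(s',T')\}\mid X(s,T)]=c_u$, and hence $c_u=1$. So the variables $H_T(s)=h_T\{X(s,T)\}-1$ satisfy $E\{H_T(s)H_{T'}(s')\}=0$ for almost every $(T,T')$.

Let $s'\to s$ along a sequence. The field is mean-square continuous, so $E\{H_T(s)H_{T'}(s)\}=0$ almost everywhere. The positive trace-class operator $\int H_T(s)\otimes H_T(s)\,dT$ therefore has Hilbert–Schmidt norm zero. Its trace $\int EH_T(s)^2dT$ must also vanish. By condition 1 and continuity, $h_T\equiv1$ for almost every $T$.

Thus $\varrho(T,\cdot)-1$ is bounded and annihilates all translates of $f_T$. These translates span a dense subspace of $L^1(\mathbb R^m)$, by condition 2 and Wiener's theorem (Rudin, 1991, Chapter 9). So $\varrho=1$ almost everywhere, and the two models have the same $\varphi$ and $\varphi_u$.

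Their moments and continuity determine $\mu$, $v$, $R$ and, if $m\ge2$, $\Gamma$. Finally, $\Lambda=\Gamma-R(0,\cdot,\cdot)$ and $\sigma^2=v(t)-\Gamma(t,t)$. ∎

### S.3.2 Proof of Theorem 4.3

By Lemma 2, $\ell_n(\eta)-\ell(\eta)=O_p(n^{-1/2})$ for each nonrandom $\eta\in\Theta$. Both criteria are Lipschitz in supremum norm with constant $O_p(1)$. By (5), for each $\varepsilon>0$ and large $K$, the set $\Theta_K$ has an $\varepsilon$-net whose size does not depend on $K$. Hence $\sup_{\Theta_K}|\ell_n-\ell|=o_p(1)$.

Put $\hat b=\hat\eta-\eta^*$. Since $\ell_n(\hat\eta)\ge\ell_n(\eta^*)$, Lemma 3(a) and (S.1) give $\|\hat b\|=o_p(1)$. By (5), a discrepancy of size $\varepsilon$ at one point persists, with size $\varepsilon/2$, on a neighborhood of radius $c\varepsilon$ once $K$ is large. So $\|\hat\eta-\eta_0\|_\infty=o_p(1)$, which proves all the consistency claims.

By Lemmas 3(a) and 4(c), with probability tending to one, $-\nabla^2\ell_n\succeq cI$ on the segment from $\eta^*$ to $\hat\eta$. On that event,
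$$0\le\ell_n(\hat\eta)-\ell_n(\eta^*)\le\|\nabla\ell_n(\eta^*)\|\,\|\hat b\|-\tfrac c2\|\hat b\|^2 .$$
Lemma 4(a) gives $\|\hat b\|=O_p(\rho_n)$. Adding $\|\eta^*-\eta_0\|\lesssim K^{-p}$ completes the proof. ∎

### S.3.3 Proof of Theorem 4.4

Put $\vartheta=\min(LM,n^{1/(2p)})$. Then $n\vartheta\asymp K^{2p+1}$ and $1\le\vartheta\lesssim K$. Consequently
$$r_n\asymp K^{-p},\qquad \rho_n^2\lesssim K^{2-2p}/\vartheta,\qquad K^7/n\asymp\vartheta K^{6-2p}\to0 .$$
So the preceding proof applies, and $\|\hat b\|_\infty=O_p(K^2\rho_n)=O_p(K^{-1})$ because $p\ge4$. With probability tending to one, $\hat\eta$ is therefore interior to $\Theta_K$ and $\nabla\ell_n(\hat\eta)=0$. By Lemma 4(c),
$$\mathcal I\hat b=\nabla\ell_n(\eta^*)+e,\qquad \|e\|=O_p\big[\{(K^7/n)^{1/2}+K^2\rho_n\}\rho_n\big]=O_p(K^{4-2p})=O_p(K^{-p}).$$

Let $\{\gamma_k\}\subset H_K$ be a nonrandom family of $O(K)$ elements with $\sup_u\|\sum_kx_k\gamma_k(u)\|\lesssim|x|$. By Lemma 3(b), the family $b_k=\mathcal I^{-1}\gamma_k$ has the same property. Since $\langle\hat b,\gamma_k\rangle=\nabla\ell_n(\eta^*)[b_k]+\langle e,b_k\rangle$, Lemma 4(b) yields
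$$\sum_k\langle\hat b,\gamma_k\rangle^2=O_p\{n^{-1}+K/(nLM)+K^{-2p}\}=O_p(r_n^2). \tag{S.7}$$

Let $\{\phi_k\}$ be an orthonormal basis of the piecewise polynomials on $[0,1]$. First give $\gamma_k$ the $\mu$-component $2\phi_k/\Delta^2$ and no other component. Then the left side of (S.7) is $\|\hat\mu-\mu^*\|_{L^2}^2$. This proves the claim for the mean.

Next let $\gamma_k$ be the projection onto $H_K$ of the element whose only component is the $R$-component $\mathcal W(u)\phi_k(t)\psi_j(t')$. The projection acts separately on each lag interval, so $\|1_J\sum_kx_k\gamma_k\|^2\lesssim a_J|x|^2$. By (S.1), this family is admissible. The left side of (S.7) is now $\|(\hat\Omega-\Omega^*)\psi_j\|_{L^2}^2$, where $\Omega^*$ is formed from $\eta^*$. Hence $\|(\hat\Omega-\Omega)\psi_j\|_{L^2}=O_p(r_n)$.

Also $\|\hat\Omega-\Omega\|_{\rm op}=o_p(1)$. By Weyl's inequality, with probability tending to one, all eigenvalues of $\hat\Omega$ other than the $j$th are at distance at least $1/(2C_0)$ from $\omega_j$. Expanding $\psi_j$ in an eigenbasis of $\hat\Omega$ gives
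$$\|\psi_j-\langle\psi_j,\hat\psi_j\rangle\hat\psi_j\|_{L^2}\le2C_0\|(\hat\Omega-\omega_j)\psi_j\|_{L^2}=2C_0\|(\hat\Omega-\Omega)\psi_j\|_{L^2}.$$
The left side is at least $2^{-1/2}\min_\pm\|\hat\psi_j\pm\psi_j\|_{L^2}$. ∎

### S.3.4 Proof of Theorem 4.5

*Base model.* Let $W_1$ and $W_2$ be the planar Wendland covariances of classes $C^{2p}$ and $C^{2p+2}$, scaled to have support radius $2\Delta$. They are positive on $[0,\Delta]$. Their Fourier transforms are of exact orders $(1+|\theta|)^{-2p-3}$ and $(1+|\theta|)^{-2p-5}$ (Wendland, 2005, Chapter 10).

Put $J_0=\max(m,j+1)$, and let $\psi_1,\dots,\psi_{J_0}$ be the first orthonormal Legendre polynomials on $[0,1]$. Take $U_i=0$, $\sigma=1$, $\mu=0$ and $X=\mu+\sum_l\xi_l\psi_l$, where the $\xi_l$ are independent centered Gaussian fields with covariances $W_1+W_2/l$.

The field has finite range, and $\omega_1>\dots>\omega_{J_0}>0$. Assumption 4 holds because $\psi_1\equiv1$ and $J_0\ge m$. For large $C_0$, this model and the perturbations below satisfy all the required conditions.

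*The nonparametric term.* Let $\chi\neq0$ be smooth, supported in $(0,1)$ and orthogonal to polynomials of degree less than $J_0$. For $H=\lceil(nLM)^{1/(2p+1)}\rceil$ and $x\in\{\pm1\}^H$, put
$$h_x(t)=c_1H^{-p}\sum_{k=1}^Hx_k\,\chi(Ht-k+1).$$
These functions have a common norm and bounded derivatives up to order $p$, and they are orthogonal to every $\psi_l$. Replace either $\mu$ by $h_x$, or $\psi_j$ by $(\psi_j+h_x)/(1+\|h_x\|_{L^2}^2)^{1/2}$.

The joint law of the scores and the times does not depend on $x$. Given them, the measurements are independent normal variables with unit variance. So the Kullback–Leibler divergence between any two models in either family is at most $Cc_1^2nLMH^{-2p}\le Cc_1^2H$.

The Varshamov–Gilbert lemma provides $2^{H/8}$ sign vectors whose targets are separated by $cc_1H^{-p}$ in the relevant loss. For small $c_1$, Theorem 2.5 of Tsybakov (2009) gives a lower bound of order $H^{-p}\asymp(nLM)^{-p/(2p+1)}$.

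*The parametric term.* Place the domain in a torus of side $S=(C_0n)^{1/2}+4\Delta$ and periodize the covariances. This leaves the law of $X$ on the domain unchanged. The real Fourier coefficients of $\xi_l$ on the torus are independent, with variances $f_l(\theta)$ for $\theta\in(2\pi/S)\mathbb Z^2$, where $f_l$ is the Fourier transform of $W_1+W_2/l$. The data are generated from $X$ by a known mechanism, so it suffices to bound divergences for $X$ itself.

Replacing $\mu=0$ by $c_1n^{-1/2}\psi_1$ shifts one coefficient by $c_1n^{-1/2}S$. The divergence is $O(c_1^2)$.

Rotating $(\psi_j,\psi_{j+1})$ through the angle $x=c_1n^{-1/2}$ gives divergence
$$\frac{\sin^2x}{2}\sum_\theta\frac{\{f_j(\theta)-f_{j+1}(\theta)\}^2}{f_j(\theta)f_{j+1}(\theta)}\lesssim x^2\sum_\theta(1+|\theta|)^{-4}\lesssim x^2S^2\lesssim c_1^2 .$$

In both cases the target moves by an amount of order $c_1n^{-1/2}$. Le Cam's two-point inequality gives a lower bound of order $n^{-1/2}$. The larger of the two lower bounds is of order $r_n$. ∎
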